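\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\begin{center}
{\Large\bf Stable, efficient and strategy-proof job allocation\\[1mm]
with an employment guarantee}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the many-to-one job market of Ali and Ali, with bounded
integer salaries and strictly increasing valuations. Ties are allowed
on both sides, and a firm's quota may be replaced by a matroid
constraint. Firms value their staff additively, and workers prefer any
acceptable job to none. We give a randomized algorithm whose outcome is
always pairwise stable and Pareto efficient among individually rational
outcomes. For every random draw, no group of workers can all gain by
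misreporting. The expected number of employed workers is at least
$1-1/(2\sqrt3-1)>0.594$ times the largest number employed in any
pairwise stable outcome. Deterministic strategy-proof stable mechanisms
are known to guarantee at most $1/2$. Given oracles for the valuations
and matroids, the running time is polynomial in the numbers of workers
and posts and in the logarithm of the salary range.
\end{abstract}
\begin{center}
\textbf{Keywords:} stable matching, many-to-one matching, increasing
valuations, ties, strategy-proofness
\end{center}

\section{Introduction}
A two-sided matching market consists of two groups whose members seek
partners in the other group. In a job market these are workers and
firms, and each partnership comes with a salary. An outcome is pairwise
stable if everyone accepts what he receives and no worker and firm can
both do better by dealing with each other.

The theory begins with the marriage model of Gale and Shapley
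\cite{GS} and the assignment game of Shapley and Shubik \cite{SS}. Ali
and Farooq \cite{AF} treated integer salaries with linear valuations,
and Ali and Javaid \cite{AJ} allowed general increasing valuations. Ali
and Ali \cite{AA} added quotas for the firms. Their main theorem states
that a pairwise stable outcome exists and is found by a finite
algorithm. After ties are broken, existence also follows from the
theory of matching with contracts \cite{Fl,HM}.

When valuations have ties, one stable outcome may employ twice as many
workers as another. Finding a largest one is NP-hard even with fixed
salaries \cite{MIIMM}. With fixed salaries, two thirds of the maximum
can be reached in polynomial time \cite{Mc,Ki}, also under matroid
constraints \cite{CKY}, but this ignores the workers' incentives.
Hamada, Miyazaki and Yanagisawa \cite{HMY} proved that a deterministic
stable mechanism that is strategy-proof for workers can guarantee one
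half of the maximum and no more. They obtain $2/3$ when firms have no
ties. Krysta, Manlove, Rastegari and Zhang \cite{KMRZ} obtain $1-1/e$
by randomization in house allocation, where one side has no
preferences. We know of no published strategy-proof stable mechanism
that guarantees more than $1/2$ when both sides have arbitrary ties.

Ties can also make a stable outcome inefficient. Domani\c{c}, Lam and
Plaxton \cite{DLP1,DLP2} showed that stability, Pareto efficiency and
group strategy-proofness are compatible in college admissions. Kawase
and Sato \cite{KS} extended this to gross substitutes valuations.

Here we strengthen the theorem of \cite{AA} by obtaining these three
properties together with an expected employment of at least
\[
\rho=1-\frac{1}{2\sqrt3-1}=0.5941\ldots
\]
times the maximum over all pairwise stable outcomes. This holds for
bounded integer salaries, arbitrary ties, and additive firms with
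matroid constraints. Efficiency is relative to individually rational
outcomes, with every acceptable job ranked above unemployment. The
incentive property is that no group of workers can all strictly gain.
The employment bound is our main contribution. We also show that, with
oracle access to the data, the algorithm can be implemented in time
polynomial in the logarithm of the salary range and the size of the
market.

Several ingredients come from earlier work. Letting a worker offer a
whole indifference class, and selecting offers by a maximum-weight
matching, follows \cite{DLP1,DLP2}. Sending indifferent workers to
vacant posts first is an idea of \cite{Ki,HMY}. Lottery thresholds come
from the analysis of the Ranking algorithm \cite{KVV,DJK,KMRZ}. That
analysis does not apply directly, since a worker with a poor lottery
number may displace one with a good number; Lemma \ref{threshold} deals
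with this. The incentive proof is a counting argument in the tradition
of \cite{DF,HK}. The fast implementation uses Clarkson's reweighting
\cite{Cl}, applied coordinate by coordinate as in recent fixed-point
algorithms \cite{L1,Lp}.

Section 2 sets out the model and Section 3 the preferences. Section 4
defines stability and the other requirements. The algorithm is given in
Section 5 and analysed in Section 6. Sections 7 and 8 contain open
problems and remarks.

\section{The Mathematical Model}
Let $W$ and $F$ be finite sets of workers and firms. Each pair
$(i,j)\in W\times F$ has integer salary bounds $a_{ij}\le b_{ij}$ and
strictly increasing functions
$f_{ij},f_{ji}:\mathbb Z\to\mathbb R$. At salary $\theta$, the job is
worth $f_{ij}(\theta)$ to the worker and $f_{ji}(-\theta)$ to the firm.

Firm $j$ has a finite set $R_j$ of \emph{posts} and a matroid on $R_j$,
whose independent sets are the sets of posts that may be filled
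together. Let $R$ be the disjoint union of the $R_j$, with the direct
sum of these matroids. Each worker is qualified for a given subset of
$R$.

The model of \cite{AA}, which we call the \emph{quota model}, is the
case in which firm $j$ has $\mu(j)\ge1$ posts, every set of posts is
independent, and everyone is qualified for every post. Quotas above
$|W|+1$ may be lowered to $|W|+1$ without effect. Other matroids
express, for example, nested quotas on categories of workers.

A \emph{contract} is a triple $c=(i,s,\theta)$, where worker $i$ is
qualified for the post $s\in R_j$ and $\theta$ is an integer in
$[a_{ij},b_{ij}]$. Put
\[
u(c)=f_{ij}(\theta),\qquad v(c)=f_{ji}(-\theta),\qquad
v(X)=\sum_{c\in X}v(c).
\]
A set of contracts is \emph{independent} if its posts are distinct and
form an independent set. This defines a matroid on the contracts. Its
closure operator is denoted by $\cl$.

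\section{The Firm-Worker Preferences}
A contract is \emph{acceptable} if $u(c)\ge0$ and $v(c)\ge0$. A worker
ranks his contracts by $u$. He ranks those with $u\ge0$ above
unemployment and the others below it. A firm's payoff is the sum of $v$
over its contracts.

A \emph{bid} is a nonempty set of contracts of one worker. To form the
\emph{list} of worker $i$, group his acceptable contracts into bids
according to the value of $u$, and order the bids by decreasing value.

\section{Outcome and Pairwise Stability in Matching}
An \emph{outcome} is an independent set $X$ containing at most one
contract of each worker. It employs $|X|$ workers. Let $q_i=u(c)$ if
$i$ has the contract $c\in X$, and $q_i=0$ if he is unemployed.

\subsection{Pairwise Stability}
An outcome $X$ is \emph{pairwise stable} if it satisfies the following
conditions. The first is individual rationality.
\begin{description}
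\item[(ps1)] Every contract of $X$ is acceptable.
\item[(ps2)] Every contract $c$ of a worker $i$ with $u(c)>q_i$ and
$v(c)>0$ lies in $\cl\{x\in X\mid v(x)\ge v(c)\}$.
\end{description}
Thus the firm can neither add $c$ nor substitute it for a less valuable
contract. In the quota model, let $r_j$ be the least value of $v$ at
firm $j$ if $j$ is full, and $0$ otherwise. Given (ps1), condition
(ps2) then says that $f_{ij}(\theta)\le q_i$ or
$f_{ji}(-\theta)\le r_j$ for all $i$, $j$ and feasible $\theta$. This
is the condition in \cite{AA}.

For example, take two workers, two firms with one post each, and fixed
salaries. Both firms value both workers at $1$. Worker 1 accepts both
firms and prefers firm 1, while worker 2 accepts only firm 1. Employing
only worker 1, at firm 1, is stable. So is employing both workers.

\subsection{Efficiency and Incentives}
We call $X$ \emph{efficient} if the following holds for every outcome
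$X'$ satisfying (ps1): if no worker is worse off in $X'$ and
$v(X')\ge v(X)$, then no worker is better off and $v(X')=v(X)$. This
implies Pareto efficiency, for workers and firms together, among the
outcomes satisfying (ps1).

Workers report the functions $f_{ij}$, and all other data are public. A
rule is \emph{group strategy-proof} if no nonempty set of workers can
change their reports so that each of them is better off according to
his true valuations.

\section{Existence of a Large Stable Outcome in This Model}
Each worker $i$ receives a lottery number $y_i$, drawn independently
and uniformly from $[0,1]$. We discard the null event that two numbers
coincide. Every bid $\beta$ carries a lottery number $y(\beta)$, which
is that of its worker unless we say otherwise. It also carries a real
\emph{label} $\lambda(\beta)$, and different bids have different
labels. Labels are needed only in the proofs, where different bids may
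also share contracts.

Let $B$ be a finite set of bids. An \emph{assignment} for $B$ selects a
set $S\subseteq B$ and one contract from each bid of $S$, so that the
selected contracts are distinct and form an independent set $N$. We
also write $N$ for the assignment. Several bids of one worker may be
selected. An assignment is \emph{optimal} if it lexicographically
maximizes
\begin{equation}\label{weight}
\Bigl(|S|,\ v(N),\ \sum_{\beta\in S}y(\beta),\
\sum_{\beta\in S}\lambda(\beta)\Bigr).
\end{equation}
By Lemma \ref{choice} below, all optimal assignments select the same
set of bids, denoted by $C(B)$. These bids are \emph{chosen}, and the
others are \emph{rejected from} $B$.

\subsection*{Job Allocation Algorithm}
\begin{description}
\item STEP[0]: Draw the lottery numbers and form the lists. Let the set
$H$ of held bids be empty.
\item STEP[1]: If every worker either has a bid in $H$ or has offered
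his whole list, output the contracts $X$ of an optimal assignment for
$H$ and stop.
\item STEP[2]: Take any worker who has no bid in $H$ and has not
offered his whole list. He offers his next bid $\beta$.
\item STEP[3]: Replace $H$ by $C(H+\beta)$ and return to STEP[1].
\end{description}
No bid is offered twice, so the algorithm stops. The set $H+\beta$
contains at most one bid of each worker, so $X$ is an outcome.

\section{The Main Results}
We first prove five lemmas. The first four apply to arbitrary lists,
each consisting of pairwise disjoint bids.

\begin{lemma}\label{choice}
Let $B\subseteq B'$ be finite sets of bids.
\begin{description}
\item[(i)] $C(B)$ is well defined. If the lottery numbers in $B$ are
distinct, the optimal assignments do not depend on the labels, and they
depend on the lottery numbers only through their order.
\item[(ii)] $|C(B)|\le|C(B')|$, and every bid rejected from $B$ is
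rejected from $B'$.
\item[(iii)] If $C(B')\subseteq B$, then $B$ and $B'$ have the same
optimal assignments.
\end{description}
\end{lemma}

\begin{proof}
For $S\subseteq B'$ let $\omega(S)$ be the largest value of $v(N)$ over
assignments selecting exactly $S$, or $-\infty$ if there is none. This
function is induced from the independent sets of a matroid through a
weighted bipartite graph between bids and posts. Such functions are
M$^\natural$-concave \cite[Section 9.6]{Mu}. That is, if $\omega(S)$
and $\omega(S')$ are finite and $\beta\in S'\setminus S$, there is a
set $D\subseteq S\setminus S'$ with $|D|\le1$ and
\begin{equation}\label{exch}
\omega(S)+\omega(S')\le
\omega\bigl((S\setminus D)+\beta\bigr)
+\omega\bigl((S'-\beta)\cup D\bigr).
\end{equation}
The other coordinates of \eqref{weight} are additive over bids, so the
same inequality holds lexicographically for the vectors \eqref{weight}.

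Let $S$ and $S'$ be selected by optimal assignments for $B$ and $B'$,
and suppose that $\beta\in(S'\cap B)\setminus S$. The sets on the right
of \eqref{exch} lie in $B$ and $B'$ respectively, so both must again be
optimal. But $(S\setminus D)+\beta$ differs from $S$ in size or in
label sum, a contradiction. Hence $S'\cap B\subseteq S$. Taking $B=B'$
shows that $C(B)$ is well defined, and the general case gives the
second claim of (ii). The first claim of (ii), and (iii), follow from
the definition.

By \eqref{exch} again, the sets $S\subseteq B$ maximizing
$(|S|,\omega(S))$ are the bases of a matroid. For distinct lottery
numbers, the basis with largest lottery sum is unique and is found
greedily. This proves the rest of (i).
\end{proof}

A contract $c'$ \emph{covers} $c$ if they have the same worker and the
same post, and $v(c')\ge v(c)$.

\begin{lemma}\label{swap}
Let $N$ be an optimal assignment for $B$.
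\begin{description}
\item[(i)] If $c$ belongs to a rejected bid $\beta$, then
$c\in\cl(N)$. Each $x$ in the minimal subset of $N$ spanning $c$ has
$v(x)\ge v(c)$. The inequality is strict if $x$ is selected from a bid
with lottery number below $y(\beta)$.
\item[(ii)] Let $\beta\in B$. Suppose each contract of $\beta$ is
covered by a contract of some rejected bid with the same lottery number
and a larger label. Then $\beta$ is rejected.
\end{description}
\end{lemma}

\begin{proof}
(i) If $c\notin\cl(N)$, we could add $c$ through $\beta$. Any $x$ in
the minimal spanning subset can be replaced by $c$, selected from
$\beta$, and this cannot increase \eqref{weight}.

(ii) If a contract were selected from $\beta$, replacing it by the
covering contract would increase \eqref{weight}.
\end{proof}

Consider sets of bids that consist of an initial segment, possibly
empty, of every list. Such a set is \emph{admissible} if all bids of
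each segment, except perhaps the last, are rejected from the set.

\begin{lemma}\label{run}
The following hold for every choice of labels.
\begin{description}
\item[(i)] At each STEP[1] we have $H=C(O)$, where $O$ is the set of
bids offered so far. The output is an optimal assignment for the final
$O$.
\item[(ii)] The final $O$ and $H$ do not depend on the choices in
STEP[2].
\item[(iii)] There is a greatest admissible set $\overline O$. It
contains the final $O$. The set $C(\overline O)$ contains exactly one
bid of each employed worker and no other bids.
\end{description}
\end{lemma}

\begin{proof}
(i) If $H=C(O)$, then $C(O+\beta)\subseteq H+\beta$ by Lemma
\ref{choice}(ii). Hence $C(O+\beta)=C(H+\beta)$ by Lemma
\ref{choice}(iii), which also gives the claim about the output.

(ii) Let $O'$ be the final set of another run. Suppose worker $i$ is
about to offer the first bid outside $O'$. At that moment
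$O\subseteq O'$, and all bids of $i$ in $O'$ are rejected from $O$,
hence from $O'$. Since $O'$ does not contain his whole list, the other
run could not have stopped. So the final $O$ lies in $O'$, and symmetry
gives equality.

(iii) Unions of admissible sets are admissible by Lemma
\ref{choice}(ii), and $O$ is admissible. Each worker has at most one
bid in $C(\overline O)$. An unemployed worker has none, because his
whole list is already rejected from $O$. The claim follows from
$|C(\overline O)|\ge|C(O)|$.
\end{proof}

A contract is \emph{refuted} in a run if it is covered by a contract of
a bid rejected in that run.

\begin{lemma}\label{compare}
Consider two runs with the same lottery numbers and possibly different
lists. No nonempty set $T$ of workers has both of these properties.
\begin{description}
\item[(a)] Each $i\in T$ is employed in the second run through a
contract refuted in the first run.
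\item[(b)] For $i\notin T$, each bid that $i$ offers in the first run
either equals, as a set, his finally held bid in the second run, or
consists of contracts refuted in the second run.
\end{description}
\end{lemma}

\begin{proof}
Suppose $T$ exists. Let $X'$ be the output of the second run, and let
$c_i\in X'$ be the contract of $i\in T$. Stop the first run as soon as
all these $c_i$ are refuted, and let $O$ be the set offered so far.
Some worker of $T$ has just been rejected and holds no bid. So $C(O)$
contains at most $|T|-1$ bids of workers in $T$.

Let $B'$ consist of the bids $\{c_i\}$ for $i\in T$ and all bids
offered in the second run by workers outside $T$. It arises from the
offers of that run by deleting and shrinking bids, and $X'$ remains an
assignment for it. By Lemma \ref{run}(i), $X'$ is optimal for $B'$,
whatever the labels are.

Treat the bids of $O$ and $B'$ as different, except that a bid of the
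first kind in (b) is identified with the held bid it equals. For
$i\in T$, give $\{c_i\}$ a smaller label than his bids in $O$. For
$i\notin T$, give his bids in $O\setminus B'$ smaller labels than his
bids in $B'$.

Put $U=O\cup B'$. Every bid rejected from $O$ or from $B'$ is rejected
from $U$. By Lemma \ref{swap}(ii), so are the bids $\{c_i\}$, and so
are the bids in $O\setminus B'$ of workers outside $T$. Therefore
\[
|C(U)|\le(|T|-1)+(|X'|-|T|)<|X'|=|C(B')|,
\]
contrary to Lemma \ref{choice}(ii).
\end{proof}

We now prepare the employment bound. Fix a pairwise stable outcome
$X^*$, and let $W^*$ be the set of workers it employs. For $i\in W^*$,
let $c_i^*$ be his contract in $X^*$ and $\beta_i^*$ the bid of his
list containing it. In the \emph{truncated market}, the list of
$i\in W^*$ ends at $\beta_i^*$, and all other lists are empty. Fix the
labels independently of the lottery.

Let $\overline O$ be the greatest admissible set of the truncated
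market, and let $N$ be an optimal assignment for $\overline O$. For
$i\in W^*$, let $h_i$ be the indicator that $i$ has a contract in $N$,
and $\chi_i$ the indicator that $c_i^*\in\cl(N)$. By Lemma
\ref{run}(iii), $h_i=1$ exactly when the algorithm employs $i$ in the
truncated market.

Let $\overline O^{-i}$ be the greatest admissible set when the list of
$i$ is also emptied. It is admissible in the truncated market, so
$\overline O^{-i}\subseteq\overline O$. Let $\gamma_i(z)$ be an extra
bid $\{c_i^*\}$ with lottery number $z$ and a label below all others.
Define
\[
\tau_i=\sup\bigl\{z\in[0,1]\mid \gamma_i(z)\text{ is rejected from }
\overline O^{-i}+\gamma_i(z)\bigr\},
\]
where $\sup\emptyset=0$. The threshold $\tau_i$ does not depend on
$y_i$.

\begin{lemma}\label{threshold}
With all indices ranging over $W^*$:
\begin{description}
\item[(i)] If $h_i=0$, then $y_i\le\tau_i$.
\item[(ii)] $\sum_i\chi_i\le\sum_i h_i$.
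\item[(iii)] If $\tau_i>0$, then $\chi_i=1$.
\item[(iv)] For every $z\in[0,1)$,
\[
|\{i\mid\tau_i>z\}|\le
|\{k\mid h_k=1,\text{ and }\chi_k=1\text{ or }y_k>z\}|.
\]
\end{description}
\end{lemma}

\begin{proof}
(i) If $h_i=0$, all bids of $i$ lie in $\overline O$ and are rejected.
Deleting them does not change the chosen set. What remains is therefore
admissible, and so equals $\overline O^{-i}$. Since $\beta_i^*$ is
rejected, Lemmas \ref{choice}(ii) and \ref{swap}(ii) show that
$\gamma_i(y_i)$ is rejected from $\overline O+\gamma_i(y_i)$. By Lemma
\ref{choice}(iii), it stays rejected when the other bids of $i$ are
deleted. Hence $y_i\le\tau_i$.

(ii) The contracts $c_i^*$ with $\chi_i=1$ are independent and lie in
$\cl(N)$.

(iii) and (iv) Let $\tau_i>z$. For some $z'>z$, the bid $\gamma_i(z')$
is rejected from $\overline O^{-i}+\gamma_i(z')$, and hence from
$\overline O+\gamma_i(z')$. So $N$ is optimal for the latter set. Lemma
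\ref{swap}(i) gives $c_i^*\in\cl(N)$. Taking $z=0$ proves (iii).

Let $N_z$ be the set of contracts in $N$ whose worker $k$ has
$\chi_k=1$ or $y_k>z$. Take a contract $x\notin N_z$ in the minimal
subset of $N$ spanning $c_i^*$, and let $k$ be its worker. Since
$y_k\le z<z'$, Lemma \ref{swap}(i) gives $v(x)>v(c_i^*)\ge0$.

The set $N-x+c_i^*$ is independent and has closure $\cl(N)$. As
$\chi_k=0$, the set $N-x+c_i^*+c_k^*$ is independent too. If $x$ were
selected from $\beta_k^*$, this would be an assignment for
$\overline O+\gamma_i(z')$ larger than $N$. So $x$ comes from an
earlier bid of $k$, and $u(x)>u(c_k^*)$. By (ps2) for $X^*$, the
contract $x$ is spanned by contracts of $X^*$ of value at least $v(x)$.
We have shown that
\[
c_i^*\in\cl\bigl(N_z\cup\{c\in X^*\mid v(c)>v(c_i^*)\}\bigr)
\qquad\text{whenever }\tau_i>z.
\]
By induction on decreasing values of $v$, the set
$N_z\cup\{c_k^*\mid\tau_k\le z\}$ spans all of $X^*$. Since $X^*$ is
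independent, $|N_z|\ge|\{i\mid\tau_i>z\}|$.
\end{proof}

The four theorems below concern the model of Sections 2--4. In
particular, they hold in the quota model.

\begin{theorem}\label{stable}
For every draw of the lottery, the output $X$ is pairwise stable and
efficient.
\end{theorem}

\begin{proof}
Condition (ps1) holds by the construction of the lists. A contract $c$
as in (ps2) is acceptable, and its bid was offered and rejected. Lemmas
\ref{run}(i) and \ref{swap}(i) give (ps2).

For efficiency, choose labels that decrease along each list. Suppose
that $X'$ satisfies (ps1), that no worker is worse off in $X'$, and
that $v(X')\ge v(X)$. Every contract of $X'$ lies in an offered bid, so
$X'$ is an assignment for $O$. It employs every worker employed in $X$.
Since $X$ is optimal for $O$, the two outcomes employ the same workers,
and $v(X')=v(X)$. Their lottery sums are then equal. If some worker
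were better off in $X'$, its label sum would be larger, a
contradiction.
\end{proof}

\begin{theorem}\label{sp}
For every draw of the lottery, the algorithm is group strategy-proof
for the workers.
\end{theorem}

\begin{proof}
Let the first run use the true valuations. Let the second use a
misreport by a nonempty group, all of whose members gain. Let $T$ be
the set of all workers who are better off in the second run, so that
$T$ contains the group.

The new contract of $i\in T$ is truly acceptable, and he prefers it to
his truthful result. Its bid was therefore rejected in the first run. A
worker outside $T$ has the same list in both runs and does not gain, so
he offers at least as many bids in the second run as in the first. Thus
(a) and (b) hold, contradicting Lemma \ref{compare}.
\end{proof}

\begin{theorem}\label{size}
For every pairwise stable outcome $X^*$, the output $X$ satisfies
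\[
\mathbb E|X|\ge\Bigl(1-\frac1{2\sqrt3-1}\Bigr)|X^*|.
\]
\end{theorem}

\begin{proof}
A run in the truncated market is the beginning of a run in the full
market, and $|H|$ never decreases. By Lemma \ref{run}(ii),
$|X|\ge\sum_{i\in W^*}h_i$.

Put $d=\sqrt3-1$, so that $d+d^2/2=1$, and write $t^+=\max\{t,0\}$.
Integrate Lemma \ref{threshold}(iv) over $z\in[1-d,1)$ and add $d$
times Lemma \ref{threshold}(ii). This gives $\sum_{i\in W^*}Z_i\le0$,
where
\[
Z_i=d(\chi_i-h_i)+(\tau_i-1+d)^+
-h_i\bigl(d\chi_i+(1-\chi_i)(y_i-1+d)^+\bigr).
\]
Condition on all lottery numbers except $y_i$, which fixes $\tau_i$.
Let $\mathbb E_i$ be the conditional expectation, and $p_i$ the
conditional probability that $h_i=0$. By Lemma \ref{threshold}(i),
$p_i\le\tau_i$. We claim that
\begin{equation}\label{charge}
\mathbb E_i Z_i\ge(2d+1)p_i-1.
\end{equation}

If $\tau_i>0$, then $\chi_i=1$ whatever $y_i$ is. So
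$Z_i=d-2dh_i+(\tau_i-1+d)^+$, and
\[
\mathbb E_i Z_i\ge d-2d(1-p_i)+(p_i-1+d)=(2d+1)p_i-1.
\]
If $\tau_i=0$, then $p_i=0$ and $h_i=1$ almost surely. For either value
of $\chi_i$ we have $Z_i\ge-d-(y_i-1+d)^+$. Hence
$\mathbb E_i Z_i\ge-d-d^2/2=-1$. This proves \eqref{charge}.

Taking expectations in \eqref{charge} and summing over $i$ yields
\[
(2d+1)\,\mathbb E\sum_{i\in W^*}(1-h_i)\le|X^*|.
\]
Since $2d+1=2\sqrt3-1$, the theorem follows.
\end{proof}

The algorithm as stated may offer a bid for every salary. The last
theorem avoids this. Let $K\ge2$ be an upper bound on all
$b_{ij}-a_{ij}+1$.

\begin{theorem}\label{time}
For every draw of the lottery, an output of the algorithm can be
computed with a number of function evaluations, independence tests and
arithmetic operations polynomial in $|W|$, $|R|$ and $\log K$.
\end{theorem}

\begin{proof}
Binary search finds the interval $I_{ij}$ of feasible salaries
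acceptable to both $i$ and $j$. Discard the pairs with no acceptable
contract. Let $m$ pairs remain; we may assume $m\ge1$.

Call the run with all contracts the \emph{full run}, and let $q$ be its
payoff vector. Let $t_{ij}$ be the least $\theta\in I_{ij}$ with
$f_{ij}(\theta)\ge q_i$, if there is one. The salaries offered for
$(i,j)$ in the full run are exactly those $\theta\in I_{ij}$ with
$\theta\ge t_{ij}$. None is offered if $t_{ij}$ does not exist.

Take sets $G_{ij}\subseteq I_{ij}$, called grids. The \emph{grid run}
uses only the salaries in $I_{ij}$ of the form $g$ or $g+1$ with
$g\in G_{ij}$. Let $q'$ be its payoff vector. A pair is
\emph{unresolved} if $t_{ij}$ exists and is not in $G_{ij}$. For a
given pair, let $g^-$ be the largest grid point with
$f_{ij}(g^-)<q'_i$, and $g^+$ the smallest with $f_{ij}(g^+)>q'_i$. If
these do not exist, use $-\infty$ and $+\infty$ respectively. Put
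\[
J_{ij}=\{\theta\in I_{ij}\setminus G_{ij}\mid g^-<\theta<g^+\}.
\]
This is a union of at most two intervals containing no grid point.

\smallskip
\emph{Claim. If no unresolved pair has $t_{ij}\in J_{ij}$, then no pair
is unresolved, and the two runs end with the same held bids.}
\smallskip

Call a worker \emph{better}, \emph{worse} or \emph{unchanged} by
comparing his result in the grid run with that in the full run. An
unresolved pair has $t_{ij}<g^-$ or $t_{ij}>g^+$. In the first case
$q_i<q_i'$, so $i$ is better. In the second case
$q_i'<f_{ij}(g^+)<q_i$, so $i$ is worse. Moreover, the grid run then
rejects this pair's contracts at salary $g^+$, and so refutes all its
contracts offered in the full run.

Consider a worker $i$ who is worse, or is unemployed in both runs. For
each of his pairs with $t_{ij}\in G_{ij}$, the grid run rejects the
contracts at salary $t_{ij}$. Together with the previous paragraph,
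this shows that the grid run refutes everything $i$ offers in the full
run.

Next consider a worker $i$ who is unchanged and employed. None of his
pairs is unresolved. His final bid in the full run uses only salaries
$t_{ij}$, so it is also his final bid in the grid run. Any other
contract he offers in the full run is covered by one with $u>q_i$ at
salary $t_{ij}$ or $t_{ij}+1$. It is therefore refuted in the grid run.

Apply Lemma \ref{compare} with the full run first and with $T$ the set
of better workers. Property (a) is immediate, and (b) has just been
checked. So nobody is better. Apply the lemma again with the grid run
first and with $T$ the set of worse workers. Property (a) was shown
above. Every other worker is unchanged, and his rejected grid bids are
subsets of bids rejected in the full run, which gives (b). So nobody is
worse. All workers are unchanged, and the claim follows.

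\smallskip
It remains to find suitable grids. Start with empty grids, and give
every salary in every $I_{ij}$ weight $1$. A round consists of three
steps.
\begin{enumerate}
\item For each pair and each $k=1,\dots,8m$, add to $G_{ij}$ the least
salary at which the cumulative weight reaches the fraction $k/(8m)$ of
the total weight of $I_{ij}$.
\item Perform the grid run.
\item Double the weights of the salaries in every $J_{ij}$.
\end{enumerate}
After step 1, an interval without grid points has at most the fraction
$1/(8m)$ of the total weight. So after $\ell$ rounds each $I_{ij}$ has
weight at most $K(1+1/(4m))^\ell$.

Suppose each of the first $\ell$ grid runs has an unresolved pair. By
the claim, the weight of some $t_{ij}$ is doubled at least $\ell/m$
times. Then $2^{\ell/m}\le Ke^{\ell/(4m)}$, which implies
$\ell<2m\log_2K$. Grids only grow, so no pair is unresolved in round
$\lceil2m\log_2K\rceil$. By the claim, the grid run of that round ends
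with the held bids of the full run.

The grids have polynomial size. The weights are integers of polynomial
length and are constant on polynomially many intervals. Each STEP[3] is
a weighted matroid intersection problem, between the matroid of posts
and the restriction to one contract per bid. It is solved with
polynomially many independence tests, additions, subtractions and
comparisons \cite{Fr}, which we apply to the lexicographically ordered
weight vectors. By Lemma \ref{choice}(i), the lottery numbers may be
replaced by their ranks.
\end{proof}

\section{Open Problems}
\begin{itemize}
\item We do not claim that $\rho$ is the best possible constant. Can
the guarantee $1-1/e=0.632\ldots$, known for house allocation
\cite{KMRZ}, be reached with ties on both sides?
\item Our proof uses additive valuations under matroid constraints.
Does a guarantee above $1/2$ hold for the gross substitutes valuations
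considered in \cite{KS}?
\end{itemize}

\section{Concluding Remarks}
\begin{enumerate}
\item In the quota model, Theorem \ref{stable} contains the existence
theorem of \cite{AA}. Theorems \ref{sp}--\ref{time} need no further
assumption on the valuations.
\item Randomization is necessary for Theorems \ref{sp} and \ref{size}
to hold together for a stable mechanism. Unit quotas and fixed salaries
give the setting of \cite[Theorem 1.2]{HMY}, where the deterministic
limit is $1/2$.
\item In the quota model one might let only unmatched pairs block. This
does not raise the benchmark in Theorem \ref{size}. If a matched pair
violates (ps2) at salary $\theta$, raise its salary to $\theta$. This
increases $q_i$ and leaves $r$ unchanged. Repeating the step gives a
pairwise stable outcome with the same employment.
\end{enumerate}

\end{document}
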